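# The Exact Regret of Low-rank Linear Quadratic Regulators in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linear Quadratic Regulator (LQR) with low-rank transitions hides a small control problem in an unknown subspace of a large state space. Existing regret bounds for such systems avoid the ambient dimension $d$ by keeping the total noise power bounded. We let every coordinate carry noise of fixed variance, as the pixels of a camera do, and determine the optimal regret exactly. Over $K=\alpha d$ episodes, the minimax regret is $(\mathcal R(\alpha)+o(1))\,d$, where $\mathcal R(\alpha)$ is the value of an explicit convex program with semidefinite constraints. The formula holds for every rank and needs no stability assumption. An efficient algorithm that knows neither the dynamics nor their rank comes arbitrarily close to it. The formula exhibits a phase transition: below an explicit number of episodes, no agent improves on the zero control at leading order.

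## 1 Introduction

An agent that controls an unknown system uses each action for two purposes. The action regulates the state, and it decides what can be learned next. Finding the best compromise is the dual control problem of Feldbaum (1960). It is regarded as intractable even for the Linear Quadratic Regulator (LQR), where the transitions $x\leftarrow A_*x+B_*u+w$ are linear and the cost is quadratic. Most of the theory therefore studies the growth rate of the *regret*, the cost paid in excess of an agent that knows the system.

When the states are images, their dimension $d$ is huge, although the dynamics may have a small rank $m$. Wang and Yang (2020) asked whether the cost of learning can then depend on $m$ alone. They combined principal component analysis (PCA) with optimism and gave a $K$-episode regret bound of order $m^{3/2}\sqrt K$. Their noise has covariance $\sigma^2I_d$ and norm below one, which forces $\sigma^2<1/d$. Each pixel thus becomes cleaner as the resolution grows.

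With a fixed noise level per coordinate, the subspace is only partly visible after any $K=O(d)$ episodes. The agent must act through an imperfect representation, and its actions change how quickly that representation improves. Orders of magnitude are uninformative here, because doing nothing already has regret $O(d)$. This leads to the following question.

> *What is the exact price of learning the representation while controlling the system, and which algorithm pays it?*

We answer it for Gaussian noise and isotropic state costs. For $K=\lceil\alpha d\rceil$ we prove (Theorem 1) that

$$
\lim_{d\to\infty}\ \frac1d\ \inf_{\text{agents}}\ \sup_{\text{embeddings}}\ \mathrm{Reg}(K)=\mathcal R(\alpha),
$$

where $\mathcal R(\alpha)$ is the value of a convex program that involves only the rank-$m$ system. The optimal average regret per episode is therefore $\mathcal R(\alpha)/\alpha$, which describes the whole learning curve.

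The result rests on a law that holds for all agents. Let $s$ denote the $m$ relevant coordinates of the state. After $td$ episodes, let $W$ be the sum of $ss^\top-I$ over all states visited, divided by $d$. The agent can then see $s$ as well as a Gaussian sensor of precision $\Gamma$ would allow, where

$$
\Gamma=W+t\,\Theta(\Gamma)
$$

and $\Theta$ is an explicit concave matrix function. The agent's entire strategy enters only through $W$. Good regulation makes $W$ small and so slows learning, and the equation gives the exchange rate. Concavity of $\Theta$ makes the trade-off convex.

The main technical obstacle is that the inputs may depend on past data in an arbitrary way. We handle it by integrating by parts under the posterior on the manifold of orthonormal frames. The resulting Hessian is, up to a perturbation of bounded rank, a fixed random matrix plus a Lagrange multiplier. A martingale argument shows that this multiplier is $I+W$ for every agent. The same Hessian gives both the lower bound and the optimal estimator.

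**Related works.** Square-root regret for LQR goes back to Abbasi-Yadkori and Szepesvári (2011). Simchowitz and Foster (2020) found its optimal dependence on the dimensions, and Ziemann and Sandberg (2022) derived lower bounds from the van Trees inequality. Liu (2026) separates logarithmic from square-root regret in structured models. These rates describe horizons that are long compared with the dimension. Perdomo et al. (2021) replace $d$ by the trace and spectral decay of the noise covariance, and in our setting that trace equals $d$.

Three works are closest to ours. Zhang, Talebi and Li (2024) show that identifying latent dynamics from noisy $d$-dimensional observations takes order $d$ samples, up to logarithms. Their inputs are not adaptive and they do not study regret. Singhvi, Zou and Bhattacharjee (2026) compute the exact Bayes regret of a Gaussian linear bandit with horizon proportional to the dimension. In their model all policies learn at the same speed, so greedy play is optimal. Colin, Hjalmarsson and Bombois (2022) optimize exploration schedules in an approximate model of the regret. We know of no earlier exact regret formula for a controlled dynamical system in the proportional regime.

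Without control, our model extends spiked covariance estimation (Baik, Ben Arous and Péché, 2005; Paul, 2007). We use several known ideas:

- the integration by parts behind the van Trees inequality (Gill and Levit, 1995; Jupp, 2010, on manifolds);
- the leave-one-out resolvent method (Silverstein and Bai, 1995);
- regularization by a weak side observation, as in Lelarge and Miolane (2019);
- the description of LQR policies by second moments, as in Cohen, Koren and Mansour (2019).

## 2 Preliminaries and Notations

Episode $k$ has states $x_{k,1},\dots,x_{k,H}\in\mathbb R^d$, with $H\ge2$, and inputs $u_{k,h}\in\mathbb R^{d_u}$. The transitions are

$$
x_{k,h+1}=A_*x_{k,h}+B_*u_{k,h}+w_{k,h},\qquad h<H .
$$

The episode costs $\sum_{h\le H}q_h|x_{k,h}|^2+\sum_{h<H}u_{k,h}^\top R_hu_{k,h}$, for known $q_h>0$ and $R_h\succ0$. We stack its inputs into $\mathbf u_k\in\mathbb R^p$, where $p=(H-1)d_u$.

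**Controllable Subspace.** As in Wang and Yang (2020), $A_*=LAL^\top$ and $B_*=LB$ for an unknown $L\in\mathbb R^{d\times m}$ with $L^\top L=I$. The *latent state* $s_{k,h}=L^\top x_{k,h}$ then follows the small system $M=[A\ \ B]$. We write $P^\perp=I_d-LL^\top$ and

$$
\mathcal B=[A^{H-2}B\ \ \cdots\ \ AB\ \ B]\in\mathbb R^{m\times p}.
$$

**Performance Measure.** An agent chooses $u_{k,h}$ measurably with respect to $\mathcal F_{k,h}$, the $\sigma$-field generated by an independent random seed and all states up to $x_{k,h}$. Its regret $\mathrm{Reg}(K)$ is its expected cost over $K$ episodes minus that of the optimal policy for the true system.

**Notations.** The inner product $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\mathbb R^{d\times m}$ carries the corresponding norm. Square matrices and linear maps carry the operator norm. For an $m\times m$ matrix $V$, we write $V^\oplus$ for a block diagonal matrix with all blocks equal to $V$, and $[V]$ for the map $U\mapsto UV$ on $\mathbb R^{d\times m}$. The sum of the $m\times m$ diagonal blocks of a matrix is $\operatorname{btr}$, and the symmetric part is $\operatorname{sym}$.

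The latent system and the costs stay fixed as $d\to\infty$, and constants $c$ may depend on them. Limits of random quantities are in probability unless stated otherwise.

## 3 Learning with Low-rank Structure

We make three assumptions.

**Assumption 1 (Controllability).** The matrix $\mathcal B$ has rank $m$.

**Assumption 2 (Noise).** The $w_{k,h}$ are independent $N(0,I_d)$ vectors.

**Assumption 3 (Initial Distribution).** The initial states are independent of each other and of the noise, with law $N(0,\,I_d+L(\Sigma-I)L^\top)$ for some $\Sigma\succ0$.

For $H>m$, Assumption 1 is the rank-$m$ controllability of Wang and Yang. Any fixed noise variance reduces to Assumption 2 by scaling. An initial state made of a rank-$m$ signal plus noise has $\Sigma\succ I$.

The component $P^\perp x_{k,h}$ is pure noise and costs the same for every agent. Regret can therefore be computed from the latent states alone. Let $J^*$ be the optimal expected latent cost of one episode.

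We now define the limiting program. Let $C_h$ be the covariance of $(s_1,\dots,s_h)$ under zero inputs. Put $D_h=C_h^{-1}-I$, $C=C_H$ and $D=D_H$. For an $m\times m$ matrix $\Gamma\succeq0$, let

$$
\Pi_h(\Gamma)=\text{the last diagonal block of }(C_h^{-1}+\Gamma^\oplus)^{-1},\qquad
\Theta(\Gamma)=\operatorname{btr}\big[D-D(C^{-1}+\Gamma^\oplus)^{-1}D\big].
$$

The matrix $\Pi_h(\Gamma)$ is the error covariance of the Kalman filter for the *$\Gamma$-sensor* $y_h=\Gamma^{1/2}s_h+N(0,I)$. Matrix inversion is convex and strictly decreasing in the semidefinite order. Hence $\Pi_h$ is convex and strictly decreasing, $\Theta$ is concave and nondecreasing, and

$$
\operatorname{btr}(I-C)=\Theta(0)\preceq\Theta(\Gamma)\preceq\operatorname{btr}D. \tag{1}
$$

We describe an episode by the second moments $Z_h$ of the pairs $(s_h,u_h)$. Given symmetric matrices $Z=(Z_1,\dots,Z_{H-1})$, put $S_1=\Sigma$ and $S_{h+1}=MZ_hM^\top+I$. Let $\mathcal Z(\Gamma)$ be the set of $Z$ such that, for all $h<H$,

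$$
Z_h=\begin{bmatrix}S_h&Z_h^{su}\\ Z_h^{us}&Z_h^{uu}\end{bmatrix}\succeq\begin{bmatrix}\Pi_h(\Gamma)&0\\0&0\end{bmatrix}.
$$

The regret and the excess state energy of $Z$ are the affine functions

$$
\operatorname{reg}(Z)=\sum_{h\le H}q_h\operatorname{tr}S_h+\sum_{h<H}\langle R_h,Z_h^{uu}\rangle-J^*,\qquad
\omega(Z)=\sum_{h\le H}(S_h-I).
$$

**Definition 1.** A *plan with slack* $\delta\ge0$ is an integrable function $(Z(t),\Gamma(t))$ on $[0,\alpha]$ such that, for almost every $t$,

$$
Z(t)\in\mathcal Z(\Gamma(t)),\qquad
0\preceq\Gamma(t)\preceq\delta I+\int_0^t\omega(Z(t'))\,dt'+t\,\Theta(\Gamma(t)). \tag{2}
$$

Its cost is $\int_0^\alpha\operatorname{reg}(Z(t))\,dt$. We write $\mathcal R_\delta(\alpha)$ for the infimum of the cost and set $\mathcal R(\alpha)=\mathcal R_0(\alpha)$.

By Schur complements, all constraints can be written as linear matrix inequalities.

### 3.1 Online Control Design

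The algorithm has two parameters, a slack $\delta>0$ and a number of epochs $N$. Put $\Delta=\alpha/N$ and $\epsilon=\delta/N$.

**Planning.** The discretization of (2) is the semidefinite program

$$
\min\ \Delta\sum_{j=0}^{N-1}\operatorname{reg}(Z^j)\quad\text{subject to}\quad
Z^j\in\mathcal Z(\Gamma^j),\quad 0\preceq\Gamma^j\preceq\delta I+\Delta\sum_{i<j}\omega(Z^i)+j\Delta\,\Theta(\Gamma^j). \tag{3}
$$

Its free variables are the $\Gamma^j$ and the $us$ and $uu$ blocks of the $Z^j_h$. The *selected solution* is the feasible point of least norm among those whose cost is within $\delta$ of the minimum.

**Probing.** A *probe* of strength $\epsilon$ in direction $v\in\mathbb R^p$ is one episode with $\mathbf u=\sqrt{\epsilon d}\,v$. Its output is

$$
\frac{x_H}{\sqrt{\epsilon d}}=L\mathcal Bv+\frac{w_{H-1}}{\sqrt{\epsilon d}}+O_P(d^{-1/2}). \tag{4}
$$

Suppose $\widehat F\to F$ with $\mathcal BF=I$. A *scan* probes each column of $\widehat F$. We pad it with zero-input episodes to length $p$, so that the schedule is deterministic. Its outputs form a matrix

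$$
Y=L+\frac{G}{\sqrt{\epsilon d}}+o_P(1), \tag{5}
$$

where $G$ is a standard Gaussian $d\times m$ matrix independent of $L$ and of the past.

**Estimation.** For episode $k$, let $T_k:\mathbb R^{mH}\to\mathbb R^{d\times m}$ send $(a_1,\dots,a_H)$ to $d^{-1/2}\sum_hx_{k,h}a_h^\top$. After $n$ episodes, define

$$
\mathcal A=\sum_{k\le n}T_kDT_k^*,\qquad
b=\frac1d\sum_{k\le n}\sum_{h<H}\big(x_{k,h+1}u_{k,h}^\top B^\top-x_{k,h}u_{k,h}^\top B^\top A\big), \tag{6}
$$

$$
\mathsf S_n=\frac1d\sum_{k\le n}\sum_{h\le H}(x_{k,h}x_{k,h}^\top-I_d),\qquad W_n=L^\top\mathsf S_nL .
$$

Given a symmetric matrix $W$ and a fresh scan $Y$, our estimate of $L$ is

$$
\widehat L=Y+g(\mathcal H)(b-\mathcal HY),\qquad \mathcal H=\mathcal A+[I+W],\qquad g(\lambda)=\frac1{|\lambda|+\epsilon}. \tag{7}
$$

**Algorithm 1.** Probes and scans have strength $\epsilon$ unless stated otherwise.

1. Probe each coordinate direction of $\mathbb R^p$ twice, obtaining $X,X'\in\mathbb R^{d\times p}$. Treat $\operatorname{sym}(X^\top X')$ as the Gram matrix of the columns of $\mathcal B$ and run Gram–Schmidt, discarding any column with squared residual below $d^{-1/4}$. The number of surviving columns estimates $m$. Let $\widehat F$ hold the coefficients of the resulting orthonormal vectors.
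2. Take two scans $Y,Y'$ and play $\lceil\sqrt d\rceil$ zero-input episodes. Averaging over those episodes, set $\widehat\Sigma=\operatorname{sym}\operatorname{avg}(Y^\top x_1x_1^\top Y')$ and $\widehat A=\operatorname{avg}(Y^\top x_2x_1^\top Y')\widehat\Sigma^{-1}$. Let $\widehat B$ be the last $d_u$ columns of $Y^\top X$. Use these estimates in all later formulas.
3. Take one scan of strength $\delta$. Compute the selected solution $(\widehat Z^j,\widehat\Gamma^j)_j$ of (3).
4. For $j=0,\dots,N-1$, stopping after episode $K$:
   - Form $\mathcal A$, $b$ and $\mathsf S_n$ from all episodes so far. Then take two scans $Y,Y'$.
   - Compute (7) with $W=\operatorname{sym}(Y^\top\mathsf S_nY')$, and set $\widehat\Gamma=(I-\widehat L^\top\widehat L)^{-1}-I$.
   - For $\lceil K/N\rceil$ episodes, run the policy of Lemma 1 for $(\widehat Z^j,\widehat\Gamma)$ on the readings $y_h=\widehat\Gamma^{1/2}(\widehat L^\top\widehat L)^{-1}\widehat L^\top x_h$.

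*Safeguard.* If a step is undefined, or the next input would push $\sum|u_{k,h}|^2$ above $Nd$, play zero from then on.

The size of program (3) does not depend on $d$. The remaining work is dominated by $N$ eigendecompositions of $md\times md$ matrices.

### 3.2 Well-definedness of the Control

The following three statements are proved in Appendix A. The first turns second moments into a policy.

**Lemma 1.** Every $Z\in\mathcal Z(\Gamma)$ gives the second moments of a linear Gaussian policy that uses only the $\Gamma$-sensor. In particular, $\operatorname{reg}(Z)\ge0$. Where $\Gamma\succ0$, the coefficients of this policy are continuous in $(Z,\Gamma,A,B,\Sigma)$.

**Lemma 2.** We have $\mathcal R(\alpha)\le\mathcal R_\delta(\alpha)+c\delta$, with $c$ independent of $\alpha$ and $\delta$.

**Proposition 1.** Program (3) is strictly feasible, and its selected solution is continuous in $(A,B,\Sigma)$. For fixed $\delta$, the limit superior of its value as $N\to\infty$ is at most $\mathcal R(\alpha)$.

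## 4 Regret Analysis

**Theorem 1.** Let Assumptions 1–3 hold, let $\alpha>0$, and let $K=\lceil\alpha d\rceil$.

**(i)** If $L$ is uniformly distributed, every sequence of agents satisfies
$$\liminf_{d\to\infty}\ \frac1d\,\mathbb E_L\,\mathrm{Reg}(K)\ \ge\ \mathcal R(\alpha).$$
This includes agents that are given $A$, $B$ and $\Sigma$.

**(ii)** Algorithm 1, which is given none of $m,L,A,B,\Sigma$, satisfies
$$\limsup_{N\to\infty}\ \limsup_{d\to\infty}\ \frac1d\,\sup_L\,\mathrm{Reg}(K)\ \le\ \mathcal R(\alpha)+c\delta,$$
with $c$ independent of $\delta$.

Consequently, the minimax regret over $L$ and the Bayes regret are both $(\mathcal R(\alpha)+o(1))\,d$.

Throughout the analysis, $L$ is uniform and $\mathbb E$ includes the average over $L$. Consider a sequence of agents and of episode counts $n=n_d$, with $d\to\infty$. We call it *admissible* if, for some $t$ and $W$,

$$
\frac nd\to t,\qquad \mathbb E\sum_{k\le n}|\mathbf u_k|^2=O(d),\qquad \mathbb EW_n\to W .
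$$

### 4.1 Part I: No Agent Sees Better than the $\Gamma$-sensor

**Lemma 3.** Every admissible sequence has a subsequence, and matrices $\Gamma_\epsilon\succeq0$ for $\epsilon>0$, with the following properties.

**(a)** $\Gamma_\epsilon=\epsilon I+W+t\,\Theta(\Gamma_\epsilon)$.

**(b)** If $0\preceq\Gamma\preceq W+t\,\Theta(\Gamma)$, then $\Gamma_\epsilon\succeq\Gamma+\epsilon I$.

**(c)** If $\mathbb E|\mathbf u_{n+1}|^2\le\sqrt d$, then for every $h<H$,
$$\mathbb E\operatorname{Cov}(s_{n+1,h}\mid\mathcal F_{n+1,h})\succeq\Pi_h(\Gamma_\epsilon)-o(1)I .$$

Given the data, the latent state $L^\top x$ is a linear function of $L$. A van Trees inequality for $L$ therefore bounds the filtering error directly. The proof is in Appendix D, after preparations in Appendices B and C. Parts (a) and (c) show that the expected second moments of any agent nearly form a plan, which leads to Theorem 1(i).

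### 4.2 Part II: The Estimator Attains the $\Gamma$-sensor

**Lemma 4.** Along the subsequence of Lemma 3, suppose also that $W_n\to W$ in probability. Let $\widehat L$ be given by (7), with the true $A,B,\Sigma,W$ and with $Y$ as in (5). Then

$$
\widehat L^\top L\to I-(I+\Gamma_\epsilon)^{-1},\qquad \widehat L^\top\widehat L\to I-(I+\Gamma_\epsilon)^{-1}.
$$

This is proved in Appendix E. It says that the readings in Algorithm 1 are asymptotically those of a $\Gamma_\epsilon$-sensor. By Lemma 3(b), that sensor is at least as good as the one the plan requires. Theorem 1(ii) follows by induction over epochs. Appendix F completes both parts.

## 5 Consequences

Let $J^0$ be the expected latent cost of an episode with zero inputs, and put $\theta=\|\operatorname{btr}[(C-I)^2]\|$.

**Corollary 1 (Phase transition).** Suppose all $q_h$ are equal. If $\alpha\theta\le1$, then $\mathcal R(\alpha)=\alpha(J^0-J^*)$. If $m=1$, $A\ne0$ and $\alpha\theta>1$, then $\mathcal R(\alpha)<\alpha(J^0-J^*)$.

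In rank one, learning therefore begins to pay at exactly $K=d/\theta$. The threshold does not depend on $B$ or $R_h$, so stronger or cheaper actuators cannot lower it. Below it, every reduction in state energy must first be bought with at least as much excitation.

For example, $m=1$, $H=2$ and $\Sigma=1$ give the threshold $K/d=1/(2A^2+A^4)$. The uncontrolled states have average covariance $I_d+\frac12A^2LL^\top$. On $2K$ independent samples with that covariance, PCA needs $K/d>2/A^4$ to correlate with $L$ at all (Paul, 2007). For $A=0.3$, these two thresholds are about $5.3$ and $247$.

For large $\alpha$, let $\mathcal K_h$, $\Psi_h$ and $S_h^*$ be the optimal gains, Riccati matrices and state covariances of the latent system. Put

$$
\Lambda_h=\mathcal K_h^\top(R_h+B^\top\Psi_{h+1}B)\mathcal K_h,\qquad \Lambda=\sum_{h<H}\Lambda_h,
$$
$$
\mathcal I=\Sigma+\Sigma^{-1}-2I+(H-1)A^\top A+\sum_{h=2}^H(S_h^*-I).
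$$

The matrix $\mathcal I$ is positive definite if $\Sigma\succ I$ or $A$ is invertible.

**Corollary 2 (Logarithmic growth).** If $\mathcal I\succ0$, then $\mathcal R(\alpha)/\log\alpha\to\operatorname{tr}(\Lambda\mathcal I^{-1})$ as $\alpha\to\infty$.

Both corollaries are proved in Appendix G.

The program also identifies the right form of optimism. By strict feasibility, the upper bounds on $\Gamma^j$ in (3) have Lagrange multipliers $\Upsilon_j\succeq0$. At an optimum, $Z^j$ minimizes $\operatorname{reg}(Z)-\langle\sum_{i>j}\Upsilon_i,\omega(Z)\rangle$ over $\mathcal Z(\Gamma^j)$. Each epoch thus solves a linear quadratic Gaussian problem with state cost $q_hI-\sum_{i>j}\Upsilon_i$. The discount shrinks over time and vanishes in the last epoch. Cost discounts are known to give rate-optimal regret (Bartos et al., 2026), and here they give the optimal constant.

## 6 Conclusion

With a fixed noise level per coordinate, the regret of low-rank LQR over $\alpha d$ episodes is $d$ times the value of a convex program, and an efficient algorithm attains it to any accuracy. The reason is that an agent's influence on its own representation is summarized by one $m\times m$ matrix. Our result is asymptotic in $d$ and uses Gaussian noise and isotropic state costs. Convergence rates and more general noise remain open.

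## Appendix A. Well-Definedness of the Algorithm

We first record a fact about open-loop inputs. Suppose $\mathbf u$ is independent of the episode's initial state and noise. The latent trajectory is then the sum of the zero-input trajectory and an independent input response. By (1), its second moments satisfy

$$
Z\in\mathcal Z(0),\qquad \omega(Z)+\Theta(0)\succeq\mathcal B\,\mathbb E[\mathbf u\mathbf u^\top]\,\mathcal B^\top . \tag{8}
$$

The moments $Z^{\mathrm{zero}}$ of the zero input satisfy $\omega(Z^{\mathrm{zero}})=-\Theta(0)$.

**Proof of Lemma 1.** Let $\hat s_h$ be the Kalman estimate. Under any policy that uses only the sensor, $s_h-\hat s_h$ has conditional mean zero and covariance $\Pi_h(\Gamma)$. Suppose inductively that $\mathbb Es_hs_h^\top=S_h$, so that $\mathbb E\hat s_h\hat s_h^\top=S_h-\Pi_h(\Gamma)$.

Take a centered Gaussian pair with covariance $Z_h-\operatorname{diag}(\Pi_h(\Gamma),0)$. Draw $u_h$ from the conditional law of its second component, given that the first equals $\hat s_h$. Then $(s_h,u_h)$ has second moment $Z_h$, and $\mathbb Es_{h+1}s_{h+1}^\top=S_{h+1}$.

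The only possible discontinuity is in the inversion of $S_h-\Pi_h(\Gamma)$. This matrix dominates the drop in error covariance caused by the reading $y_h$, which is positive definite when $\Gamma\succ0$. ∎

**Proof of Lemma 2.** Fix $F$ with $\mathcal BF=I$, a plan with slack $\delta$, and $t_0\in(0,\alpha)$. On $[0,t_0]$, use $\Gamma=0$ and open-loop inputs with law $N(0,(\delta/t_0)FF^\top)$. Afterwards follow the given plan, delayed by $t_0$.

By (8), constraint (2) holds without slack on $[0,t_0]$. At later times, the initial segment adds $t_0(\omega+\Theta(\Gamma))\succeq\delta I$ to the right side of (2), which replaces the slack. The initial segment costs at most $c(t_0+\delta)$. Cutting off the end of the plan does not increase its cost, since $\operatorname{reg}\ge0$. Let $t_0\to0$. ∎

**Proof of Proposition 1.** Take $\Gamma^j=\delta I/2$ and independent standard Gaussian inputs. Then $Z_h^j=\operatorname{diag}(S_h,I)$ with $S_h\succeq\Pi_h(0)\succ\Pi_h(\Gamma^j)$. Together with (8), this gives strict feasibility.

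The constraints are convex in the free variables and jointly continuous in the variables and parameters. A bound on the cost bounds the diagonal blocks of each $Z^j_h\succeq0$. It therefore bounds $Z^j$ and then $\Gamma^j$, locally uniformly in the parameters.

Limits of feasible points are feasible. Conversely, mixing any feasible point with the strictly feasible one gives a nearby point that stays feasible for nearby parameters. These facts show that the optimal value is continuous. The added constraint "cost at most the value plus $\delta$" preserves strict feasibility. By the same argument, the resulting compact convex set varies continuously in the Hausdorff metric, and so does its point of least norm.

Finally, take a plan with zero slack and let $(Z^j,\Gamma^j)$ be its average over $[j\Delta,(j+1)\Delta]$. The cost is unchanged, and $Z^j\in\mathcal Z(\Gamma^j)$ by convexity of $\Pi_h$. The function $t\mapsto\int_0^t\omega$ is uniformly continuous, and $\Theta$ is bounded and concave. Averaging (2) therefore gives the last constraint of (3) for all large $N$. ∎

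## Appendix B. Preparation: Posterior Identities

In Appendices B–E we work along an admissible sequence. The operator $\mathcal H=\mathcal A+[I+W]$ is formed with the true latent parameters and the limit $W$.

We may write $x_{k,h}=Ls_{k,h}+P^\perp\zeta_{k,h}$ with independent standard Gaussian vectors $\zeta_{k,h}$. Here $\zeta_{k,h}=w_{k,h-1}$ for $h\ge2$, and $s_{k,1}=\Sigma^{1/2}L^\top\zeta_{k,1}$. Since $H$ is fixed,

$$
\sum_h|s_{k,h}|^2\le c\Big(|\mathbf u_k|^2+\sum_h|L^\top\zeta_{k,h}|^2\Big). \tag{9}
$$

Fix $h\in\{0,\dots,H-1\}$ and let $\mathcal F=\mathcal F_{n+1,h}$, where $h=0$ means that only the first $n$ episodes have been seen. If $h\ge2$, assume $\mathbb E|\mathbf u_{n+1}|^2\le\sqrt d$.

Let $T$ be defined like $T_k$ from the $h$ states of the unfinished episode. Put $\mathcal A'=\mathcal A+TD_hT^*$, and let $b'$ be $b$ with that episode's observed transitions included. Define the polynomial maps

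$$
\Xi(L)=\Big(1-\frac md\Big)I+L^\top(b'-\mathcal A'L),\qquad \rho(L)=b'-\mathcal A'L-L\,\Xi(L),
$$

and put $\kappa=1+\|\mathcal A'\|+\|b'\|$. We write $\partial_Uf$ for the derivative of $f$ in direction $U$.

**Proposition 2.** For every $\mathcal F$-measurable $U\in\mathbb R^{d\times m}$ and every polynomial $f(L)$ with $\mathcal F$-measurable coefficients,

$$
d\,\mathbb E\big[f\,\langle\rho,U\rangle\mid\mathcal F\big]=-\mathbb E\big[\partial_{P^\perp U}f\mid\mathcal F\big]. \tag{10}
$$

Moreover, $\mathbb E\kappa=O(1)$ and

$$
\mathbb E\,\|\Xi(L)-I-W_n\|\to0. \tag{11}
$$

*Proof.* **Step 1: the posterior.** The inputs are functions of the seed and past states, so they contribute no factor to the likelihood. Since $L^\top L=I$, the part of an episode's log-likelihood that depends on $L$ is

$$
-\tfrac12s_1^\top(\Sigma^{-1}-I)s_1+\sum_i\Big(s_{i+1}^\top(As_i+Bu_i)-\tfrac12|As_i+Bu_i|^2\Big),\qquad s_i=L^\top x_i. \tag{12}
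$$

For the stacked vector $\mathbf s$, we have $\mathbf s^\top C^{-1}\mathbf s=s_1^\top\Sigma^{-1}s_1+\sum_i|s_{i+1}-As_i|^2$. The quadratic part of (12) is therefore $-\frac12\mathbf s^\top D\mathbf s$. Hence the posterior has density proportional to $e^{d\,\ell(L)}$ with respect to the uniform measure, where

$$
\ell(L)=\langle b',L\rangle-\tfrac12\langle L,\mathcal A'L\rangle .
$$

**Step 2: integration by parts.** The vector field $L\mapsto P^\perp U$ is tangent to the compact manifold $\{L^\top L=I\}$. Its derivative in direction $V$ is $-VL^\top U-LV^\top U$.

The tangent space is the orthogonal sum of $\{LO:O^\top=-O\}$ and $\{V:L^\top V=0\}$. The derivative vanishes on the first space, and its compression to the second has trace $-(d-m)\langle L,U\rangle$. This is the divergence of the field.

On the manifold, $\rho=P^\perp\nabla\ell-(1-m/d)L$. The divergence theorem for $fe^{d\ell}P^\perp U$ now gives (10).

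**Step 3: size.** Let $\mathsf X$ and $\mathsf G$ have the observed $x_{k,i}$ and the corresponding $\zeta_{k,i}$ as columns. Then

$$
\kappa\le c\Big(1+\frac{\|\mathsf X\|_{\rm op}^2+\sum|u_{k,i}|^2}{d}\Big),\qquad
\|\mathsf X\|_{\rm op}^2\le\|\mathsf G\|_{\rm op}^2+\sum|s_{k,i}|^2 .
$$

The Gaussian matrix $\mathsf G$ has $O(d)$ columns, so $\mathbb E\|\mathsf G\|^2_{\rm op}=O(d)$. With (9), this gives $\mathbb E\kappa=O(1)$.

**Step 4: the multiplier.** In a complete episode, put $\xi_1=\Sigma^{-1}s_1$, $\xi_i=L^\top w_{i-1}$ for $2\le i\le H$, and $\xi_{H+1}=0$. At the true $L$, the gradient of (12) in $s_i$ is $s_i-\xi_i+A^\top\xi_{i+1}$. The episode's contribution to $d\,L^\top\nabla\ell$ is thus

$$
\sum_i(s_is_i^\top-I)-\sum_i(s_i\xi_i^\top-I)+\sum_is_i\xi_{i+1}^\top A .
$$

The first sums add up to $dW_n$. The other two have mean zero given $L$ and the previous episodes, and second moment at most $c(1+\mathbb E|\mathbf u_k|^2)$. Their total over $k\le n$ is $O(\sqrt d)$ in $L^2$. The unfinished episode contributes $O(\sqrt d)$ in $L^1$, by (9). Dividing by $d$ proves (11). ∎

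The next lemma is a van Trees inequality whose test direction depends on the data. It needs only the mean of $W_n$, so $W_n$ need not concentrate.

**Lemma 5.** Let $U,U'$ be $\mathcal F$-measurable, with $\|U'\|\le c$ with probability tending to one. Suppose that $L^\top U\to0$, and that $U^\top U-V_d\to0$ for some bounded deterministic $V_d\succeq0$. Suppose also that

$$
\langle U,(\mathcal A'+[I+W])U\rangle\to\beta,\qquad\langle U,U'\rangle\to\gamma
$$

for constants $\beta$ and $\gamma$. Then

$$
\liminf\ d\,\mathbb E\operatorname{Var}(\langle U',L\rangle\mid\mathcal F)\ \ge\ 2\gamma-\beta .
$$

In particular, taking $U'=0$ shows that $\beta\ge0$.

*Proof.* Let $\eta_d=\mathbb E\min\{1,\|L^\top U\|\}+1/d$, which tends to zero. Choose events $\mathcal E\in\mathcal F$ with probability tending to one on which $\|U'\|\le c$, $\kappa\le\eta_d^{-1/2}$, and the three assumed limits that do not involve $L$ hold uniformly. Then $\mathbb E[1_{\mathcal E}\,\kappa\|U\|\|L^\top U\|]\to0$.

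For any direction $V$, we have $-\partial_V\rho=\mathcal A'V+V\Xi+L\,\partial_V\Xi$, with $\|\Xi\|\le c\kappa$ and $\|\partial_V\Xi\|\le c\kappa\|V\|$. Applying (10) to $f=\langle\rho,U\rangle$ gives

$$
d\,\mathbb E\big[1_{\mathcal E}\langle\rho,U\rangle^2\big]
=\mathbb E\big[1_{\mathcal E}\langle U,\mathcal A'U+U\Xi\rangle\big]+o(1)
=\beta+\mathbb E\big[1_{\mathcal E}\langle V_d,W_n-\mathbb EW_n\rangle\big]+o(1).
$$

The second equality uses (11) and $\mathbb E\|W_n\|=O(1)$. The last expectation equals $\mathbb E[1_{\mathcal E^c}\langle V_d,\mathbb EW_n-W_n\rangle]$. It is at most $c\,\mathbb P(\mathcal E^c)$, because $V_d\succeq0$ and $W_n\succeq-(nH/d)I$. So the left side is at most $\beta+o(1)$.

Now let $e=\langle U',L-\mathbb E[L\mid\mathcal F]\rangle$. By (10),

$$
d\,\mathbb E[1_{\mathcal E}\,e\,\langle\rho,U\rangle]=-\mathbb E[1_{\mathcal E}\langle U',P^\perp U\rangle]\to-\gamma .
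$$

Expanding $0\le d\,\mathbb E[1_{\mathcal E}(e+\langle\rho,U\rangle)^2]$ proves the claim. ∎

## Appendix C. The Spectrum of $\mathcal H$

For a linear map $\mathcal M$ on $\mathbb R^{d\times m}$, define its normalized partial trace by

$$
\tau(\mathcal M)_{ab}=\frac1d\sum_{i\le d}\langle e_ie_a^\top,\mathcal M(e_ie_b^\top)\rangle .
$$

It satisfies $\tau([V]\mathcal M)=V^\top\tau(\mathcal M)$, $\operatorname{tr}\tau(\mathcal M)=d^{-1}\operatorname{Tr}\mathcal M$, and $\|\tau(\mathcal M)\|\le c\operatorname{rank}(\mathcal M)\|\mathcal M\|/d$.

Let $T^0$ be built like $T_k$ from independent standard Gaussian vectors. If $\mathcal M$ is bounded and independent of them, the variance formula for Gaussian quadratic forms gives

$$
\mathbb E\,\|T^{0*}\mathcal MT^0-\tau(\mathcal M)^\oplus\|^2=O(1/d). \tag{13}
$$

Let $C_0(\mathbb R)$ be the continuous functions that vanish at infinity. By separability, we can pass to a subsequence along which $\mathbb E\tau(f(\mathcal H))$ converges for every $f\in C_0(\mathbb R)$. This is the subsequence of Lemma 3. The limits have the form $\int f\,d\mu$, for a measure $\mu$ with positive semidefinite matrix values.

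**Lemma 6.**

**(a)** The measure $\mu$ has compact support and total mass $I$, and $\tau(f(\mathcal H))\to\int f\,d\mu$ for every bounded continuous $f$.

**(b)** For $f\in C_0(\mathbb R)$ and fixed $V$, the difference between $\tau(f(\mathcal H)[V]f(\mathcal H))$ and its mean tends to zero.

**(c)** Suppose $\mu$ is supported on $[0,\infty)$ and $E=\int(\lambda+\epsilon)^{-1}d\mu(\lambda)\preceq I$. Then $\Gamma=E^{-1}-I$ solves $\Gamma=\epsilon I+W+t\Theta(\Gamma)$.

*Proof.* Let $\mathcal H^0$ be $\mathcal H$ with every $x_{k,h}$ replaced by $\zeta_{k,h}$. The two quadratic forms agree on $\{U:L^\top U=0\}$, so $\mathcal H-\mathcal H^0$ has rank at most $2m^2$. Resampling one episode changes $\mathcal H^0$ by rank at most $2mH$.

Let $f\in C_0(\mathbb R)$ be rational. By the resolvent identity, a change of bounded rank in a self-adjoint operator changes $f$ of that operator by bounded rank. The partial traces in (a) and (b) then change by $O(1/d)$. We may therefore replace $\mathcal H$ by $\mathcal H^0$, and the Efron–Stein inequality bounds the variances by $O(n/d^2)$.

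Such $f$ are uniformly dense in $C_0(\mathbb R)$. This proves (b), and the convergence in (a) for $f\in C_0(\mathbb R)$. Since $\|\mathcal H^0\|\le c$ with probability tending to one, $\mu$ has compact support and mass $I$. No mass escapes, so the convergence extends to bounded continuous $f$.

For (c), fix $z$ with $\operatorname{Im}z>0$ and put $E(z)=\int(\lambda+z)^{-1}d\mu$. For the rest of this proof, $T_k$ is built from the $\zeta_{k,h}$. Let $\mathcal G=(\mathcal H^0+z)^{-1}$, let $\mathcal G_k$ be the same resolvent without episode $k$, and put $Q_k=T_k^*\mathcal G_kT_k$. The resolvent identity gives

$$
T_k^*\mathcal G=(I+Q_kD)^{-1}T_k^*\mathcal G_k,\qquad (I+Q_kD)^{-1}=I-T_k^*\mathcal GT_kD .
$$

The second formula shows that $(I+Q_kD)^{-1}$ has bounded moments of all orders.

For any $mH\times mH$ matrix $J$, expanding in blocks gives $\tau(T_kJT_k^*\mathcal G_k)=d^{-1}\operatorname{btr}(JQ_k)$. Applying $\tau$ to $(\mathcal H^0+z)\mathcal G=\mathrm{Id}$ therefore yields

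$$
I=(I+W+zI)\,\tau(\mathcal G)+\frac1d\sum_{k\le n}\operatorname{btr}\big[D(I+Q_kD)^{-1}Q_k\big].
$$

The summands are identically distributed with bounded moments, and $Q_1\to E(z)^\oplus$ by (13) and (a). The bound on the inverses shows that $I+E(z)^\oplus D$ is invertible. Taking expectations and limits,

$$
I=\Big(I+W+zI+t\operatorname{btr}\big[D(I+E(z)^\oplus D)^{-1}\big]\Big)E(z),
$$

where the last term is absent if $t=0$.

Let $z\to\epsilon$. The matrix $E$ is positive definite, and $I+E^\oplus D=E^\oplus(C^{-1}+\Gamma^\oplus)$ is invertible because $\Gamma\succeq0$. Finally,

$$
D(I+E^\oplus D)^{-1}=D(C^{-1}+\Gamma^\oplus)^{-1}(C^{-1}+\Gamma^\oplus-D)=D-D(C^{-1}+\Gamma^\oplus)^{-1}D ,
$$

which gives (c). ∎

## Appendix D. Proof of Lemma 3

**Step 1: test directions.** Suppose $T$ is $\mathcal F$-measurable and $T=T^0+o_P(1)$, where $T^0$ is as in (13) and independent of $(\mathcal H,L)$. By (13) and Lemma 6(a), $T^*f(\mathcal H)T\to(\int f\,d\mu)^\oplus$ for $f\in C_0(\mathbb R)$.

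For a fixed vector $\mathbf c$, the direction $U=f(\mathcal H)T\mathbf c$ satisfies the hypotheses of Lemma 5 on $L^\top U$ and $U^\top U$. To see the first, apply (13) to $f(\mathcal H)LL^\top f(\mathcal H)$, which has rank at most $m^2$. To see the second, apply (13) and Lemma 6(b) to

$$
\langle V,U^\top U\rangle=\mathbf c^\top T^*f(\mathcal H)[V]f(\mathcal H)T\mathbf c .
$$

The deterministic approximation is nonnegative when $V\succeq0$, so $V_d\succeq0$.

**Step 2: $\mu$ is supported on $[0,\infty)$.** Take $h=0$. Add an unused standard Gaussian vector to the seed and build the map in Step 1 from it. Lemma 5 gives $\int\lambda f(\lambda)^2d\mu\succeq0$ for every continuous $f$ with compact support. Choosing $f$ supported on the negative axis proves the claim.

We can now define $E=\int g\,d\mu=\int(\lambda+\epsilon)^{-1}d\mu\succ0$ and $\Gamma_\epsilon=E^{-1}-I$.

**Step 3: the filtering bound.** Let $h\ge1$, let $T$ belong to the unfinished episode, and put $\mathbf s=(s_{n+1,1},\dots,s_{n+1,h})$. Since $\mathbb E|x_{n+1,i}-\zeta_{n+1,i}|^2=O(\sqrt d)$, Step 1 applies to $T$.

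For fixed $\mathbf a,\mathbf v\in\mathbb R^{mh}$, take $U'=T\mathbf a$ and $U=g(\mathcal H)T(E^\oplus)^{-1}\mathbf v$. Then $\sqrt d\,\langle U',L\rangle=\mathbf a^\top\mathbf s$ and $T^*U\to\mathbf v$, so $\gamma=\mathbf a^\top\mathbf v$. Since $\lambda g(\lambda)^2\le g(\lambda)$,

$$
\beta\le\mathbf v^\top\big((E^\oplus)^{-1}+D_h\big)\mathbf v=\mathbf v^\top(C_h^{-1}+\Gamma_\epsilon^\oplus)\mathbf v .
$$

Lemma 5 gives

$$
\liminf\ \mathbf a^\top\mathbb E\operatorname{Cov}(\mathbf s\mid\mathcal F)\,\mathbf a\ \ge\ 2\mathbf a^\top\mathbf v-\mathbf v^\top(C_h^{-1}+\Gamma_\epsilon^\oplus)\mathbf v. \tag{14}
$$

**Step 4: parts (a) and (c).** For $h=1$, inequality (14) needs no assumption on $\mathbf u_{n+1}$, and its left side is at most $\mathbf a^\top\Sigma\mathbf a$. Taking $\mathbf v=\Sigma\mathbf a$ shows that $\Gamma_\epsilon\succeq0$. Lemma 6(c) then gives (a).

For (c), take $\mathbf a$ supported on the last block and $\mathbf v=(C_h^{-1}+\Gamma_\epsilon^\oplus)^{-1}\mathbf a$. This gives the bound in each fixed direction. The input response is $\mathcal F$-measurable, so $\mathbb E\operatorname{Cov}(\mathbf s\mid\mathcal F)\preceq C_h$. By compactness, the bound is uniform over unit directions.

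**Step 5: part (b).** The map $\epsilon\mapsto\Gamma_\epsilon$ is continuous on $(0,\infty)$, so the set $\{\epsilon:\Gamma_\epsilon\succeq\Gamma\}$ is closed there. It contains all large $\epsilon$, by (a) and (1). At each of its points, monotonicity of $\Theta$ gives

$$
\Gamma_\epsilon\succeq\epsilon I+W+t\Theta(\Gamma)\succeq\epsilon I+\Gamma .
$$

The set is therefore also open, and it equals $(0,\infty)$. The same display gives (b). ∎

## Appendix E. Proof of Lemma 4

Take $h=0$ and put $r=b-\mathcal HL$. Then $r-\rho=L(\Xi(L)-I-W)\to0$, by (11) and $W_n\to W$.

**Step 1: concentration.** Let $\Phi(L)=\Phi_0+\mathcal ML$, where $\Phi_0$ and $\mathcal M$ are $\mathcal F$-measurable with norms $O_P(1)$. We claim that

$$
\phi:=\langle r,\Phi\rangle+d^{-1}\operatorname{Tr}\mathcal M\to0. \tag{15}
$$

Apply (10) with $f=\phi\,\langle\Phi,U\rangle$ and sum over an orthonormal basis of directions $U$. This gives

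$$
\mathbb E\Big[\phi\,\big(\langle\rho,\Phi\rangle+d^{-1}\operatorname{Tr}(\mathcal MP^\perp)\big)\,\Big|\,\mathcal F\Big]=-d^{-1}\,\mathbb E\big[\partial_{P^\perp\Phi}\phi\mid\mathcal F\big].
$$

Consider the event $\mathcal E=\{\kappa+\|\Phi_0\|+\|\mathcal M\|\le\kappa_0\}\in\mathcal F$. On it, $r$, $\rho$, $\Phi$, $\phi$ and $\nabla\phi$ are bounded, and $\operatorname{Tr}(\mathcal MP^\perp)=\operatorname{Tr}\mathcal M+O(1)$. Since $r-\rho\to0$, we get $\mathbb E[1_{\mathcal E}\phi^2]\to0$. Letting $\kappa_0\to\infty$ proves (15).

**Step 2: the error.** By (7), $\widehat L-L=U_1+U_2$, where

$$
U_1=g(\mathcal H)r,\qquad U_2=(\mathrm{Id}-g(\mathcal H)\mathcal H)(Y-L).
$$

For arbitrary $V$, apply (15) to $\Phi=g(\mathcal H)[V]L$ and to $\Phi=g(\mathcal H)[V]g(\mathcal H)r$. With Lemma 6(a), this gives

$$
L^\top U_1\to-E,\qquad U_1^\top U_1\to\int\lambda g^2\,d\mu .
$$

The function $1-\lambda g$ is bounded, and the matrix $G$ in (5) is independent of $(\mathcal F,L)$. Hence

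$$
L^\top U_2\to0,\qquad U_1^\top U_2\to0,\qquad U_2^\top U_2\to\frac1\epsilon\int(1-\lambda g)^2d\mu .
$$

For $\lambda\ge0$, we have $\lambda g^2+(1-\lambda g)^2/\epsilon=g$. Therefore $(\widehat L-L)^\top(\widehat L-L)\to E$ and $L^\top\widehat L\to I-E$. It follows that $\widehat L^\top\widehat L\to E+2(I-E)-I=I-E$. ∎

## Appendix F. Proof of Theorem 1

### F.1 Lower bound

Pass to a subsequence that attains the limit inferior, which we may assume finite. Since $R_h\succ0$, we have $\sum_{k\le K}\mathbb E|\mathbf u_k|^2=O(d)$.

Let $Z^{(k)}$ be the second moments of the pairs $(s_{k,h},u_{k,h})$. They satisfy the equality constraints in the definition of $\mathcal Z$, and

$$
\mathbb E_L\mathrm{Reg}(K)=\sum_{k\le K}\operatorname{reg}(Z^{(k)}),\qquad \mathbb EW_n=\frac1d\sum_{k\le n}\omega(Z^{(k)}).
$$

Call episode $k$ *ordinary* if $\mathbb E|\mathbf u_k|^2\le\sqrt d$.

Fix $\epsilon>0$. We claim that, for all large $d$, every $k\le K$ has a matrix $\Gamma^{(k)}\succeq0$ such that

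$$
\Gamma^{(k)}\preceq3\epsilon I+\mathbb EW_{k-1}+\tfrac{k-1}d\,\Theta(\Gamma^{(k)}),\qquad Z^{(k)}\in\mathcal Z(\Gamma^{(k)})\ \text{ if $k$ is ordinary}. \tag{16}
$$

Suppose this fails at $k=k_d$ for infinitely many $d$. Pass to an admissible subsequence with $n=k_d-1$, on which $k_d$ is either always or never ordinary. Apply Lemma 3 and take $\Gamma^{(k)}=\Gamma_\epsilon+\epsilon I$.

By Lemma 3(a) and monotonicity of $\Theta$, the first condition holds eventually. Since $u_{k,h}$ is $\mathcal F_{k,h}$-measurable,

$$
Z^{(k)}_h\succeq\operatorname{diag}\big(\mathbb E\operatorname{Cov}(s_{k,h}\mid\mathcal F_{k,h}),\,0\big).
$$

Lemma 3(c) and $\Pi_h(\Gamma_\epsilon)\succ\Pi_h(\Gamma_\epsilon+\epsilon I)$ then give the second condition eventually. This contradiction proves the claim.

At most $O(\sqrt d)$ episodes are not ordinary. For each of them, replace $Z^{(k)}$ by the moments obtained when $\mathbf u_k$ keeps its law but is independent of the episode's initial state and noise. By (8), the new moments lie in $\mathcal Z(0)\subseteq\mathcal Z(\Gamma^{(k)})$.

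Only the cross moments between the inputs and the zero-input trajectory change, so $Z^{(k)}$ changes by at most $c(\mathbb E|\mathbf u_k|^2)^{1/2}$. By Cauchy–Schwarz, these changes total $O(d^{3/4})$.

Use the pair $(Z^{(k)},\Gamma^{(k)})$ on $[\frac{k-1}d,\frac kd)\cap[0,\alpha]$. Inside this interval, $\int_0^t\omega$ can decrease by at most $(H/d)I$, since $\omega\succeq-HI$. By (16), we obtain a plan with slack $4\epsilon$ for all large $d$. Its cost is at most $d^{-1}\mathbb E_L\mathrm{Reg}(K)+o(1)$. Lemma 2 gives

$$
\liminf_d\ \frac1d\,\mathbb E_L\mathrm{Reg}(K)\ \ge\ \mathcal R_{4\epsilon}(\alpha)\ \ge\ \mathcal R(\alpha)-4c\epsilon .
$$

Let $\epsilon\to0$. ∎

### F.2 Upper bound

Rotating all states by the same orthogonal matrix leaves the inputs of Algorithm 1 unchanged. Its regret is thus the same for every $L$, and we take $L$ uniform. Fix $\delta$ and a large $N$.

By the safeguard and (9), the total latent cost divided by $d$ is uniformly integrable, and so is every $W_n$. It therefore suffices to identify their limits in probability.

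**Step 1: the latent model.** An orthogonal change of latent coordinates alters neither the system nor $\mathcal R$. Choose coordinates in which Gram–Schmidt on the columns of $\mathcal B$ produces the standard basis. Let $F$ hold its coefficients, so that $\mathcal BF=I$.

By (4), $X^\top X'=\mathcal B^\top\mathcal B+O_P(d^{-1/2})$. Each true squared residual is zero or a positive constant. With probability tending to one, the algorithm therefore keeps the correct columns, and $\widehat F\to F$. All scans then satisfy (5).

It follows that $Y^\top L\to I$, $Y'^\top L\to I$, $Y^\top Y'\to I$ and $Y^\top X\to\mathcal B$. With zero inputs,

$$
\mathbb E[x_1x_1^\top\mid L]=I_d+L(\Sigma-I)L^\top,\qquad \mathbb E[x_2x_1^\top\mid L]=LA\Sigma L^\top .
$$

Given $L$ and the scans, the averaged terms are independent with variances $O_P(1)$. Hence $(\widehat A,\widehat B,\widehat\Sigma)\to(A,B,\Sigma)$. By Proposition 1, the computed solution converges to the selected solution $(Z^j,\Gamma^j)_j$ for the true parameters.

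**Step 2: the probes.** Each probe contributes a deterministic positive semidefinite limit to $W_n$. The scan of strength $\delta$ contributes at least $\delta I$, through its final states.

The $O(N)$ probes of strength $\delta/N$ and the $m$ probes of strength $\delta$ have total latent cost at most $(c\delta+o_P(1))d$. The zero-input episodes number $o(d)$ and are negligible.

**Step 3: the epochs.** We show by induction that the empirical second moments of epoch $j$ converge to $Z^j$. Let $n$ be the number of episodes before that epoch's scans. By the induction hypothesis and Step 2, $n/d\to t=j\Delta$ and $W_n\to W$ for a deterministic

$$
W\succeq\delta I+\Delta\sum_{i<j}\omega(Z^i).
$$

The sequence is admissible, and (3) gives $\Gamma^j\preceq W+t\Theta(\Gamma^j)$. From any subsequence, extract the further subsequence of Lemma 3. Then $\Gamma_\epsilon\succeq\Gamma^j+\epsilon I$.

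The two scans have independent noises and $\|\mathsf S_n\|=O_P(1)$, so $Y^\top\mathsf S_nY'-W_n\to0$. The algorithm's versions of $\mathcal H$ and $b$ thus differ from the true ones by $o_P(1)$ in norm. The same holds for $g(\mathcal H)$, by uniform polynomial approximation of $g$ on bounded intervals. Lemma 4 therefore applies to the algorithm's $\widehat L$, and $\widehat\Gamma\to\Gamma_\epsilon$. With probability tending to one, $\widehat\Gamma\succeq\widehat\Gamma^j$ and the policy is defined.

Within the epoch,

$$
(\widehat L^\top\widehat L)^{-1}\widehat L^\top x_h=(\widehat L^\top\widehat L)^{-1}\widehat L^\top L\,s_h+(\widehat L^\top\widehat L)^{-1}\widehat L^\top P^\perp\zeta_h .
$$

The coefficient of $s_h$ tends to $I$. Given $L$ and the past, the second term is Gaussian and independent of the latent noise. With $E=(I+\Gamma_\epsilon)^{-1}$, its covariance tends to $(I-E)^{-1}-I=\Gamma_\epsilon^{-1}$. The readings thus converge to those of the $\Gamma_\epsilon$-sensor.

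Until the safeguard acts, the episodes of the epoch are conditionally independent and identically distributed Gaussian trajectories. By Lemma 1, their second moments tend to $Z^j$. Chebyshev's inequality gives the same limit for the empirical moments. This limit does not depend on the subsequence.

It remains to check the safeguard. By Proposition 1 and Step 2, the limiting input energy up to any stage, divided by $d$, is bounded uniformly over large $N$. For $N$ above this bound, the safeguard acts with probability tending to zero. This completes the induction.

**Step 4: the regret.** Combining Steps 2 and 3,

$$
\limsup_d\ \frac1d\,\mathrm{Reg}(K)\le\Delta\sum_j\operatorname{reg}(Z^j)+c\delta .
$$

The first term is within $\delta$ of the value of (3). Proposition 1 finishes the proof. ∎

## Appendix G. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The constant pair $(Z^{\rm zero},0)$ is a plan, so $\mathcal R(\alpha)\le\alpha(J^0-J^*)$.

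Since $DC=I-C$, concavity gives $\Theta(\Gamma)\preceq\Theta(0)+\operatorname{btr}[(C-I)\Gamma^\oplus(C-I)]$. Hence $\operatorname{tr}\Theta(\Gamma)\le\operatorname{tr}\Theta(0)+\theta\operatorname{tr}\Gamma$. If $\alpha\theta\le1$, taking traces in (2) with $\delta=0$ yields

$$
\int_0^t\operatorname{tr}\big(\omega(Z(t'))-\omega(Z^{\rm zero})\big)\,dt'\ \ge\ (1-t\theta)\operatorname{tr}\Gamma(t)\ \ge\ 0
$$

for almost every $t$. By continuity, the integral is also nonnegative at $t=\alpha$. Writing $q$ for the common state weight, we have $\operatorname{reg}(Z)-\operatorname{reg}(Z^{\rm zero})\ge q\operatorname{tr}(\omega(Z)-\omega(Z^{\rm zero}))$. So no plan improves on zero input.

Now let $m=1$, so that $\Theta'(0)=\theta$, and let $\alpha\theta>1$. Choose $t_0\in(1/\theta,\alpha)$ and a small $\gamma>0$ with $t_0(\Theta(\gamma)-\Theta(0))>\gamma$. Use $(Z^{\rm zero},0)$ until $t_0$. Afterwards use $\Gamma=\gamma$ and the policy whose only nonzero input is $u_{H-1}=-\eta B^\top A\hat s_{H-1}$.

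Constraint (2) holds for small $\eta>0$. The cost rate changes by

$$
-2\eta q\,|B|^2A^2\,\mathbb E\hat s_{H-1}^2+O(\eta^2).
$$

This is negative for small $\eta$, because $A\ne0$, $B\ne0$ and $\gamma>0$. ∎

**Proof of Corollary 2.** Realize $Z\in\mathcal Z(\Gamma)$ as in Lemma 1, and put $v_h=u_h-\mathcal K_hs_h$. Completing the square in the Riccati recursion gives

$$
\operatorname{reg}(Z)=\sum_{h<H}\mathbb E\,v_h^\top(R_h+B^\top\Psi_{h+1}B)v_h\ \ge\ \sum_{h<H}\langle\Lambda_h,\Pi_h(\Gamma)\rangle, \tag{17}
$$

with equality for $u_h=\mathcal K_h\hat s_h$. We also have $(\Gamma+cI)^{-1}\preceq\Pi_h(\Gamma)$, and $\Pi_h(\Gamma)\preceq\Gamma^{-1}$ when $\Gamma\succ0$.

Let $Z^*$ be the moments of the optimal policy. Under the same noise, the two trajectories differ by a fixed linear function of the $v_h$. Hence

$$
\|\omega(Z)-\omega(Z^*)\|\le c\big(\operatorname{reg}(Z)+\sqrt{\operatorname{reg}(Z)}\big). \tag{18}
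$$

Since $\operatorname{btr}D=\Sigma^{-1}-I+(H-1)A^\top A$, we have $\mathcal I=\omega(Z^*)+\operatorname{btr}D$.

*Upper bound.* Fix $\eta\in(0,1)$. Take $\Gamma(t)=\delta I+(1-\eta)t\,\mathcal I$ and $u_h=\mathcal K_h\hat s_h$. As $\delta\to\infty$, we have $\omega(Z(t))\to\omega(Z^*)$ and $\Theta(\Gamma(t))\to\operatorname{btr}D$, uniformly in $t$. For a large $\delta$ independent of $\alpha$, this is therefore a plan with slack $\delta$. By (17) and Lemma 2,

$$
\mathcal R(\alpha)\le\frac{\operatorname{tr}(\Lambda\mathcal I^{-1})}{1-\eta}\log\alpha+O(1).
$$

*Lower bound.* It suffices to consider plans of cost $O(\log\alpha)$. By (1), (2), (18) and Cauchy–Schwarz,

$$
\Gamma(t)+cI\preceq t\,\mathcal I+O\big(\log\alpha+\sqrt{t\log\alpha}\big)I\preceq(1+o(1))\,t\,\mathcal I,
$$

uniformly for $t\ge\log^2\alpha$. Integrating (17) over $[\log^2\alpha,\alpha]$ shows that the cost is at least $(1-o(1))\operatorname{tr}(\Lambda\mathcal I^{-1})\log\alpha$. Letting $\eta\to0$ in the upper bound completes the proof. ∎
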